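# Tight Round Bounds for Black-Box Water-Filling with Triangular Linear and Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** D'Amico, Sanguinetti and Palomar solve separable convex problems with $N$ variables, box constraints and triangular linear constraints in at most $N-1$ outer iterations. Each iteration passes up to $N$ water-filling equations to an inner layer. We determine how far the number of iterations can be reduced. In our model, the costs are accessible only through calls that solve or evaluate a water-filling equation over consecutive variables. Calls are issued in rounds, other computation is free, and the exact solution is required. With $N$ calls per round, the optimal number of rounds is $\Theta(\log\log N)$ for deterministic algorithms and $\Theta(\alpha(N))$ for randomized ones, where $\alpha$ is the inverse Ackermann function. In particular, no constant number of rounds suffices. We also obtain tight bounds for every larger budget of calls.

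## I. Introduction

This paper concerns the problem

$$
(\mathcal P):\qquad \min_{\{x_n\}}\ \sum_{n=1}^N f_n(x_n)\quad\text{subject to}\quad \sum_{n=1}^j x_n\le\rho_j,\quad l_j\le x_j\le u_j\quad (j=1,\dots,N).
$$

The bounds $l_n<u_n$ are finite. Each $f_n$ is continuous, strictly convex and decreasing on $[l_n,u_n]$, and continuously differentiable in its interior. We assume $\sum_{n\le j}l_n<\rho_j$ for all $j$. The reduction to decreasing costs and strict feasibility is described in [1, Sec. II-B and Remark 3]. The unique solution is denoted by $x^\star$.

### A. Motivation and contributions

The algorithm of D'Amico, Sanguinetti and Palomar [1] has two layers. The inner layer solves water-filling equations over consecutive variables, and it is the only part that depends on the form of the $f_n$. The outer layer chooses up to $N$ such equations, waits for their solutions, and then chooses the next batch. Since the cost of the inner layer depends on the application, [1, Remark 6] measures the method by its number of outer iterations, which is at most $N-1$.

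The equations of one batch can be solved simultaneously, so this number measures how sequential the method is. We ask how small it can be for an arbitrary outer layer that may issue $N$ calls per round, each solving an equation or evaluating its left-hand side.

Our main contribution is a family of instances on which every such algorithm, even a randomized one, needs $\Omega(\alpha(N))$ rounds. We match this with a randomized algorithm that takes $O(\alpha(N))$ rounds and makes $O(N)$ expected calls *in total*. For deterministic algorithms we show that the answer is $\Theta(\log\log N)$.

### B. Related work

The methods of [1] and [2] solve $O(N^2)$ equations. Wang [3] reduced this to $O(N)$ equations solved one after another; see the survey [4]. Vidal, Jaillet and Maculan [5] use $1+\lceil\log_2N\rceil$ levels of single-constraint subproblems with modified boxes, and [6] extends this to two-sided constraints. For general costs we know of no published sublogarithmic bound on the number of rounds, and of no lower bound on it. Hochbaum's lower bounds [7] concern sequential operations and their dependence on the accuracy.

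For special costs, $(\mathcal P)$ reduces to the convex hull of sorted points [4]. On a parallel machine with linearly many processors, that hull can be computed in $O(\log\log N)$ deterministic time [8] and $O(\log^*N)$ randomized time [9]. For general costs, the lines dual to the points become unknown curves, essentially the approaching pseudo-lines of [10]. Comparison lower bounds do not apply directly, because a call returns a real number and comparisons are free.

Several of our tools are borrowed. The deterministic algorithm adapts the merging of rapidly growing groups used for hulls, as in [8]. The deterministic lower bound adapts Valiant's independent-set adversary [11]. The sampling step follows Clarkson and Shor [12]. Ackermann hierarchies of intervals appear in [13] and [14]. Inverse-Ackermann parallel bounds are known for other problems, including a randomized upper bound for range maxima [15] and deterministic lower bounds for prefix problems [16]. What we believe to be new is the construction that hides such a hierarchy from an exact equation solver, and the algorithm that matches it.

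### C. Organization

Section II defines the model, and Section III states the results. Section IV explains the hard instances, Section V specializes the results to power allocation, and Section VI concludes. The appendices contain the proofs.

## II. Preliminary results and discussions

### A. Levels and leaders

For a real *level* $t$, let $y_n(t)$ be the minimizer of $f_n(x)+e^{-t}x$ over $[l_n,u_n]$. In the notation of [1], $y_n(t)=\xi_n(e^{-t})$, so $t$ is the logarithm of the water level. The function $y_n$ is continuous and nondecreasing, with limits $y_n(-\infty)=l_n$ and $y_n(+\infty)=u_n$. Define

$$
C_0(t)=0,\qquad C_j(t)=\sum_{n=1}^j y_n(t)-\rho_j .
$$

The *leader* $k(t)$ is the smallest $j\in\{0,\dots,N\}$ that maximizes $C_j(t)$. It is nondecreasing in $t$, because $C_j-C_i$ is nondecreasing whenever $i<j$.

**Lemma 1.** *Let $t_n=\sup\{t\in\mathbb R:k(t)<n\}$. Then $k(t)\ge n$ if and only if $t>t_n$. Moreover, $x_n^\star=y_n(t_n)$ and*

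$$
\sum_{i=1}^n x_i^\star-\rho_n=C_n(t_n)-\max_j C_j(t_n). \tag{1}
$$

*If $n\ge1$ is the leader at some level, then constraint $n$ is tight at $x^\star$.*

**Lemma 2.** *Every continuous function that is strictly increasing on a nondegenerate compact interval, and constant on either side of it, equals $y_n$ for some $f_n,l_n,u_n$ satisfying the assumptions on costs and boxes.*

*Proof.* See Appendix A for both lemmas. ∎

### B. Calls and rounds

An algorithm knows $N$, $\{l_n\}$, $\{u_n\}$ and $\{\rho_j\}$. It learns about the costs only through two kinds of *calls*, in which $0\le i<j\le N$.

- An **equation** $(i,j,\gamma)$, with any real $\gamma$, returns $\inf\{t\in\mathbb R:\sum_{n=i+1}^j y_n(t)>\gamma\}\in[-\infty,+\infty]$.
- An **evaluation** $(i,j,t)$ returns $\sum_{n=i+1}^j y_n(t)$.

An equation with $j=i+1$ yields the derivative of $f_j$ at a chosen interior point, so gradient queries are included. A *round* is a batch of calls chosen from the answers to earlier rounds. Computation between rounds is free, and the algorithm must output $x^\star$.

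We write $w(i,j)$ for the answer to the equation $(i,j,\rho_j-\rho_i)$, where $\rho_0=0$. These *standard equations* are the ones solved in [1]. For real $t$,

$$
C_j(t)>C_i(t)\iff t>w(i,j). \tag{2}
$$

Our deterministic lower bound also allows **extended calls**. Such a call specifies $\gamma$ and arbitrary reals $l_n'\le u_n'$ for all $n$. It returns $w=\inf\{t:\Phi(t)>\gamma\}$ together with all the values $y_n(w)$, where

$$
\Phi(t)=\sum_{n=1}^N\min\{\max\{y_n(t),l_n'\},u_n'\}. \tag{3}
$$

This covers equations over arbitrary subsets of the variables, as well as the subproblems of [5].

## III. The main result

For integers $x\ge1$, let $A_0(x)=x+1$, and let $A_{k+1}(x)$ be the result of applying $A_k$ to $x$ a total of $x+1$ times. Thus $A_1(x)=2x+1$ and $A_2(x)=2^{x+1}(x+1)-1$. Define

$$
\alpha(\beta,N)=\min\{k\ge1:A_k(\beta)>N\},\qquad \alpha(N)=\alpha(1,N).
$$

Consider algorithms that make at most $\beta N$ calls per round, counting both equations and evaluations. Let $r_{\rm det}(\beta,N)$ be the least number of rounds in which a deterministic algorithm solves every instance. Let $r_{\rm ran}(\beta,N)$ be the least number in which a randomized algorithm solves every instance with probability at least $1/2$.

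**Theorem 1.** *Uniformly over integers $N\ge2$ and $\beta\ge1$,*

$$
r_{\rm ran}(\beta,N)=\Theta\big(\alpha(\beta,N)\big),\qquad
r_{\rm det}(\beta,N)=\Theta\Big(\log\Big(2+\frac{\log N}{\log 2\beta}\Big)\Big).
$$

The theorem follows from three more precise statements.

**Proposition 1.** *Let $r\ge1$ and $N\ge A_{28r+6}(\beta)$. Every randomized algorithm that uses $r$ rounds, each of at most $\beta N$ equations and evaluations, outputs $x^\star$ with probability less than $1/10$ on some instance.*

*Proof.* See Appendix B. ∎

**Proposition 2.** *If a deterministic algorithm solves every instance in $r$ rounds of at most $\beta N$ calls, then $r>\log_2(\log N/\log 6\beta)$. This holds even if extended calls are allowed.*

*Proof.* See Appendix C. ∎

**Proposition 3.** *Using only standard equations and one final round of $N$ evaluations, $(\mathcal P)$ can be solved*

*(a) deterministically, in $O(\log(2+\log N/\log2\beta))$ rounds with $O(\beta N)$ calls in total;*

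*(b) by a randomized algorithm that never errs, in $O(\alpha(\beta,N))$ rounds with $O(\beta N)$ expected calls in total.*

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* At least one round is needed, since fixed boxes and budgets can be compatible with infinitely many solutions. Together with Propositions 1 and 2, this gives the lower bounds.

An algorithm with $r$ rounds and $M$ calls in total can be run in at most $r+M/(\beta N)$ rounds of at most $\beta N$ calls, by splitting large rounds. Apply this to Proposition 3. In case (b), abort if the number of calls would exceed twice the bound on its expectation. By Markov's inequality this happens with probability at most $1/2$. ∎

### A. Remarks

*Remark 1.* Three budgets illustrate the theorem.

| Calls per round | Deterministic rounds | Randomized rounds |
|---|---|---|
| $N$ | $\Theta(\log\log N)$ | $\Theta(\alpha(N))$ |
| $N\log_2 N$ | $\Theta(\log\log N)$ | $\Theta(1)$ |
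| $N^{1+\epsilon}$, fixed $\epsilon>0$ | $\Theta(1)$ | $\Theta(1)$ |

*Remark 2.* Proposition 1 applies only to extremely large $N$. Its role is to show that the slowly growing factor in Proposition 3(b) cannot be removed. We have not optimized any constants.

*Remark 3.* The upper bounds count rounds of calls, not parallel running time. The lower bounds concern exact solutions and charge for evaluations as well as equations. They do not cover queries for the values $f_n(x)$, and Proposition 1 does not cover extended calls.

## IV. Graphical interpretations

By Lemma 1, solving $(\mathcal P)$ amounts to finding the upper envelope of the curves $C_0,\dots,C_N$.

In the instances of Proposition 1, curve $p$ normally leads near level $p$. Some curves are lifted and stay above the normal envelope for a hidden duration $\tau$. This duration is encoded by a chain of nested windows. At level $p+d$, the curve is lifted just enough to make up its normal deficit at level $p+\varphi(d)$, where $\varphi$ is a decreasing staircase. For the toy chain $[0,16)\supset[4,12)\supset[8,9)$, the staircase is as follows.

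| $d$ | $0,\dots,3$ | $4,\dots,7$ | $8$ | $9,\dots,11$ | $12,\dots,15$ |
|---|---|---|---|---|---|
| $\varphi(d)$ | $16$ | $12$ | $8$ | $4$ | $0$ |

It meets the diagonal at $\tau=8$. A vertical or horizontal line that misses a window reveals nothing about the windows inside it. Evaluations act as vertical lines. The difficulty is that an equation might follow the diagonal and find $\tau$ at once. We prevent this by giving nearby curves different sets of possible windows. Every equation then reduces to a bounded number of vertical and horizontal tests (Lemma 4).

A window starting at $a$ is used by roughly a fraction $a^{-3}$ or more of the curves eligible for it, and it offers each of them $a^4$ subwindows. One round therefore cannot test most of the subwindows for most of those curves. Nesting windows with this much branching produces Ackermann growth.

## V. Particularization to power allocation problems

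A transmitter that harvests energy $E_n>0$ in slot $n$ and has peak power $\bar P_n$ solves

$$
\max\ \sum_{n=1}^NU_n(P_n)\quad\text{subject to}\quad\sum_{n\le j}P_n\le\sum_{n\le j}E_n,\quad 0\le P_j\le \bar P_j\quad(j=1,\dots,N).
$$

For increasing, strictly concave and continuously differentiable utilities $U_n$, this is an instance of $(\mathcal P)$. Conversely, all our hard instances have $\rho_j=0$ and $l_n<0$. The substitution $P_n=x_n-l_n$, $E_n=-l_n$ puts them in this form and changes the calls only by known constants. Hence Theorem 1 holds unchanged for this class, whose constraints are ascending.

The lower bounds need general utilities. If $U_n(P)=\log(1+\lambda_nP)$ is known in advance up to $\lambda_n$, one round reveals every parameter. The bounds limit methods that, like the one in [1], are meant to work for all costs.

## VI. Conclusions

With $N$ black-box calls per round, the $N-1$ outer iterations of [1] can be reduced to $\Theta(\log\log N)$ deterministically and to $\Theta(\alpha(N))$ with randomization, and no further. We leave open whether a randomized algorithm with $N$ extended calls per round can finish in a constant number of rounds.

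## Appendix A: Proof of Lemmas 1 and 2

By (2), the leader is a left-continuous step function. By strict feasibility, it equals $0$ at all sufficiently low levels. Let its values be $0=k_0<\dots<k_L$, with $k_\ell$ taken at the real levels in $(\theta_\ell,\theta_{\ell+1}]$, where $\theta_0=-\infty$ and $\theta_{L+1}=+\infty$. Put $k_{L+1}=N$. Then $t_n=\theta_\ell$ for $k_{\ell-1}<n\le k_\ell$, which gives the first assertion of Lemma 1.

By continuity, both $k_{\ell-1}$ and $k_\ell$ maximize $C_j(\theta_\ell)$ for $1\le\ell\le L$, and $k_L$ maximizes $C_j(+\infty)$. Set $x_n=y_n(t_n)$. Induction on $\ell$ gives

$$
\sum_{i\le n}x_i-\rho_n=C_n(\theta_\ell)-C_{k_{\ell-1}}(\theta_\ell)\le0\qquad(k_{\ell-1}<n\le k_\ell),
$$

with equality at $n=k_\ell$ for $\ell\le L$. Thus $x$ is feasible and satisfies (1).

The numbers $\sigma_n=e^{-t_n}$, with $\sigma_{N+1}=0$, are nonincreasing and drop only after the tight indices $k_1,\dots,k_L$. Each $x_n$ minimizes $f_n(x)+\sigma_nx$ over its box. So $x$ minimizes the Lagrangian with multipliers $\sigma_n-\sigma_{n+1}\ge0$ and satisfies complementary slackness. Hence $x=x^\star$.

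For Lemma 2, let $y$ be the given function, let $[l_n,u_n]$ be its range, and let $y^{-1}$ be its inverse on the compact interval. Take $f_n'(x)=-\exp(-y^{-1}(x))$. This derivative is negative, continuous and strictly increasing, and it gives $y_n=y$. ∎

## Appendix B: Proof of Proposition 1

Put $R=14r$.

### 1) A tree of windows

Every node $v$ has integer *endpoints* $a_v<b_v$ and a *window* $I_v=\{a_v,\dots,b_v-1\}$. There is one node of generation $0$, with left endpoint $100\beta$. Given its left endpoint, a node $v$ is completed recursively.

- If $v$ has generation $R+1$, it is a leaf and $b_v=a_v+1$.
- Otherwise $v$ has $a_v^5$ children, built from left to right. The first starts at $2a_v$. Each later child starts at twice the right endpoint of its predecessor, and $b_v$ is the right endpoint of the last child. The children are labelled with residues modulo $a_v$, each residue being used $a_v^4$ times.

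Let $b$ be the right endpoint of the generation-$0$ node. Above that node we place a root $o$ with endpoints $0$ and $b$.

The left endpoints are distinct, and they are at least $2^k\cdot100\beta$ in generation $k$. Siblings have disjoint windows, and no child of $v$ has $a_v$ in its window. Moreover, let $v'$ be a child of $v\ne o$, and let $e$ be an endpoint of a node outside the subtree of $v'$. By construction,

$$
e\ge b_{v'}\qquad\text{or}\qquad e\le a_{v'}/2\le a_{v'}-a_v. \tag{4}
$$

We claim that $N\ge2b$. We use the monotonicity of $A_j(x)$ in both arguments and the inequality $A_j(A_j(x))\le A_{j+1}(x)$.

A non-root node of height $h$ that starts at $x\ge100$ ends at or before $A_{2h+2}(x)$. This is clear for $h=0$. For $h\ge1$, put $j=2h$. By induction, each child advances the current endpoint $e$ to at most $A_j(2e)\le A_j(A_j(e))$. The right endpoint is thus bounded by $2x^5$ applications of $A_j$ to $x$, and hence by

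$$
A_{j+1}(2x^5)\le A_{j+1}(A_{j+1}(x))\le A_{j+2}(x).
$$

Now take $j=2R+4$. Since $100\beta\le A_3(\beta)$, we obtain

$$
2b\le 2A_j(100\beta)\le A_j(A_j(A_j(\beta)))\le A_{j+2}(\beta)=A_{28r+6}(\beta)\le N .
$$

### 2) The instances

We call $1,\dots,N$ *sites*, and we call the integers $0,\dots,T$ *times*, where $T=N+b$. A node is *admissible* for site $p$ if every label on the path from the root to that node is the residue of $p$ for the corresponding modulus. The *marks* of $p$ are the times $p+a_v$ and $p+b_v$ with $v$ admissible for $p$. There are at most $b+1$ of them, and the first is $p$.

Let $K_p=(b+2)^{N-p}$ for $0\le p\le N$. For each site $p$, define on the times

$$
g_p(t)=\begin{cases}-K_0\,(p-t),&t<p,\\ K_p\cdot\#\{\text{marks of }p\text{ that are}\le t\},&t\ge p,\end{cases}
\qquad D_p(t)=\sum_{p<i\le\min(t,N)}g_i(t).
$$

The function $g_p$ is nondecreasing, and $g_p(t)-g_p(t-1)\ge K_p$ at every mark $t$ of $p$. The function $D_p$ is nondecreasing, and $D_p(t+1)>D_p(t)$ for $p\le t<N$. Also,

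$$
0\le D_p\le(b+1)\sum_{i>p}K_i<K_p .
$$

Everything so far is known to the algorithm. The hidden data are one admissible node $z_p$ for each site $p$, called its *state*. The *path* of $p$ runs from the root to $z_p$. Put $\tau_p=a_{z_p}$, which lies in every window of the path.

For an integer $d$, let $v$ be the last node of the path whose window contains $d$, or the root if there is none. Define

$$
\varphi_p(d)=\begin{cases}b_v,&d<\tau_p,\\ a_v,&d\ge\tau_p.\end{cases}
$$

Since the windows of the path are nested around $\tau_p$, the following properties hold.

- **(P1)** $\varphi_p$ is nonincreasing, and $\varphi_p(d)\neq\varphi_p(d-1)$ only if $d$ is an endpoint of a node of the path.
- **(P2)** $\varphi_p(d)>d$ if $d<\tau_p$, and $\varphi_p(d)\le d$ otherwise.
- **(P3)** If $v$ is on the path, then $v$ determines $\varphi_p$ outside $I_v$, and $a_v\le\varphi_p\le b_v$ on $I_v$.

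With $\varepsilon=1/(2NT)$ and $H_0=Z_0=0$, set

$$
H_p(t)=D_p\big(p+\varphi_p(t-p)\big),\qquad Z_p=g_1+\dots+g_p+H_p,\qquad C_p(t)=Z_p(t)+\varepsilon pt .
$$

By (P1), $H_p$ is nonincreasing and changes only at marks of $p$. Since $0\le H_p<K_p$, the sum $g_p+H_p$ is nondecreasing. Therefore

$$
y_p=C_p-C_{p-1}=(g_p+H_p)-H_{p-1}+\varepsilon t
$$

is strictly increasing on the times. Interpolate it linearly, extend it by constants, and take all $\rho_j=0$.

Lemma 2 now gives an instance of $(\mathcal P)$. It is strictly feasible because $l_p=y_p(0)<0$. By (P3) applied to the root, the bounds $l_p=y_p(0)$ and $u_p=y_p(T)$ do not depend on the states.

Say that site $p$ is *alive* at time $t$ if $p\le t<p+\tau_p$.

**Lemma 3.** *Let $1\le t<N$ be a time. If no site is alive at $t$, then $k(t)=t$. If exactly one site is alive at $t$, it is the leader.*

*Proof.* Put $B=g_1(t)+\dots+g_t(t)>0=Z_0(t)$. For $p>t$, we have $Z_p(t)-B\le-K_0+H_p(t)<0$. For $1\le p\le t$, we have $Z_p(t)-B=H_p(t)-D_p(t)$. By (P2), this is positive if $p$ is alive and nonpositive otherwise. It is zero if $p=t$ and $p$ is not alive. The $Z_p(t)$ are integers, so the terms $\varepsilon pt\le1/2$ only break ties, in favour of larger indices. ∎

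### 3) Calls reduce to probes

A *probe* $(p,d)$ returns the first node on the path of $p$ whose window does not contain $d$. If there is no such node, it reveals the state $z_p$. By (P3), the probe determines $H_p(p+d)$. If $v$ is known to be on the path, the probe $(p,a_v)$ returns the next node or reveals that $z_p=v$.

**Lemma 4.** *Every equation or evaluation can be answered by at most 14 successive probes.*

*Proof.* Let the indices of the call be $p<q$. An evaluation requires $H_p$ and $H_q$ at two adjacent times, which takes four probes.

For an equation, write

$$
Y=Z_q-Z_p=\Gamma+H_q-H_p,\qquad\text{where }\Gamma=g_{p+1}+\dots+g_q\text{ is known}.
$$

We first show that, for any integer $c$, five probes determine the set of times at which $Y\ge c$.

*Step 1 (two probes).* We find a set $J$ of times outside which $H_p$ is known. If $p=0$, or if a probe of this step reveals $z_p$, take $J=\emptyset$. Otherwise the probe $(p,q-p)$ returns a node $v$ with $q-p\notin I_v$, and there are two cases.

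(a) If $b_v\le q-p$, take $J=p+I_v$. All times in $J$ are smaller than $q$.

(b) If $q-p<a_v$, then $v\neq o$. A second probe gives the next node $v'$, and we take $J=p+I_{v'}$. Each site $i$ with $p<i\le q$ satisfies $0<i-p<a_v$, so $i\not\equiv p\pmod{a_v}$. Hence no node in the subtree of $v'$ is admissible for $i$. By (4), site $i$ has no mark in $J$. As all times in $J$ exceed $q$, the function $\Gamma+H_q$ is constant on $J$.

*Step 2 (one probe): times outside $J$.* Here $F=\Gamma-H_p$ is known. Since $Y=F+H_q$ and $0\le H_q<K_q$, the only undecided times are those with $c-K_q<F(t)<c$. On the whole range of times, $F$ is nondecreasing and rises by at least $K_q$ at each mark of $q$. So if $t<t'$ are both undecided, $q$ has no mark in $(t,t']$, and $H_q(t)=H_q(t')$. One probe of $q$ therefore decides them all.

*Step 3 (two probes): times in $J$.* In case (a), $\Gamma$ rises by at least $K_0$ at each step within $J$, whereas $|H_q-H_p|<K_1\le K_0/2$. At most one time is undecided, and two probes decide it.

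In case (b), one probe of $q$ gives the constant value of $\Gamma+H_q$ on $J$. Since $D_p$ is known and nondecreasing, the condition $Y(t)\ge c$ becomes $\varphi_p(t-p)\le d$ for a known integer $d$. The probe $(p,d)$ either reveals $z_p$ or returns a node $v''$ with $d\notin I_{v''}$. In the latter case (P3) gives $\varphi_p$ outside $I_{v''}$. On $I_{v''}$, the condition $\varphi_p\le d$ is false throughout if $d<a_{v''}$ and true throughout if $d\ge b_{v''}$. This proves the five-probe claim.

Now let $\gamma$ be the right-hand side of the equation, and apply the claim to $c=\lfloor\gamma\rfloor$ and $c=\lfloor\gamma\rfloor+1$. For each time, we learn whether $Y$ is below, equal to or above $\lfloor\gamma\rfloor$. Since $C_q-C_p-Y$ is known and lies in $[0,1/2]$, we learn at which times $C_q-C_p>\gamma$. If this holds at all times or at none, the answer is $-\infty$ or $+\infty$, respectively. Otherwise the answer lies between two known adjacent times, and four more probes give it by linear interpolation. ∎

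An algorithm as in Proposition 1 thus yields one with $R=14r$ rounds of at most $\beta N$ probes. By averaging over its random choices, it suffices to find a distribution of states on which every deterministic probing algorithm of this kind succeeds with probability less than $1/10$.

### 4) The distribution

In the *decoy distribution*, the states are independent. Site $p$ takes each admissible state $v\ne o$ with probability $a_v^{-3}$, and it takes state $o$ otherwise. This is well defined because these $a_v$ are distinct integers, each at least $100$.

The *planted distribution* starts from the decoy distribution and chooses $p^*$ uniformly from $\{1,\dots,\lfloor N/2\rfloor\}$. It then draws a path $v_0,\dots,v_{R+1}$. Here $v_0$ is the generation-$0$ node, and $v_k$ is uniform among the $a_{v_{k-1}}^4$ children of $v_{k-1}$ admissible for $p^*$. The state of $p^*$ is replaced by the leaf $v_{R+1}$. We run a fixed deterministic algorithm on this distribution.

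*Hits are unlikely.* A *hit in round $k$* is a probe $(p^*,d)$ of round $k$ with $d\in I_{v_k}$. Suppose there is no hit before round $k$, where $1\le k\le R+1$. A probe of $p^*$ in a round $j<k$ then returns $v_j$ or one of its ancestors. It would return the same node if the state of $p^*$ were $v_{k-1}$. Induction over the rounds gives the following fact.

> **(∗)** If there is no hit before round $k$, then the probes of round $k$, or the output if $k=R+1$, are those of the run in which $p^*$ has state $v_{k-1}$ and the other states are unchanged.

Fix $k\le R$. For a node $v$ of generation $k-1$ admissible for $p$, let $\nu(p,v)$ be the expected number of probes of $p$ in round $k$ under the decoy distribution, conditioned on $z_p=v$. The budget of round $k$ gives

$$
\sum_{p}\sum_v a_v^{-3}\,\nu(p,v)\le\beta N .
$$

Given $p^*=p$, $v_{k-1}=v$ and the other states, the node $v_k$ is uniform among $a_v^4$ nodes with disjoint windows. Using (∗), and bounding $\Pr(v_{k-1}=v\mid p^*=p)$ by $1$, we get

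$$
\Pr(\text{the first hit is in round }k)\le\frac3N\sum_p\sum_v\frac{\nu(p,v)}{a_v^4}\le\frac3N\cdot\frac{\beta N}{2^{k-1}\cdot100\beta}.
$$

Summing over $k$ shows that a hit occurs with probability at most $0.06$.

*The leaf usually matters.* Given $p^*$ and the other states, call a leaf $z$ admissible for $p^*$ *exposed* if no other site is alive at time $p^*+a_z-1$. At a given time, at most $a_v$ sites would be alive in state $v$. The other states are independent of $v_{R+1}$ given $p^*$, so

$$
\Pr(v_{R+1}\text{ is not exposed})\le\sum_{v\ne o}a_v\cdot a_v^{-3}\le\sum_{x\ge100}x^{-2}\le\frac1{99}.
$$

Two distinct exposed leaves $z,z'$ give different solutions. To see this, assume $a_z<a_{z'}$ and put $s=p^*+a_{z'}-1$, so that $p^*+1<s<N$. With state $z$, no site is alive at time $s$, and Lemmas 3 and 1 give $t_s<s$. With state $z'$, only $p^*$ is alive, and they give $t_s\ge s$. The function $y_s$ is the same in both instances and is strictly increasing near $s$. Hence the two values of $x_s^\star$ differ.

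*Conclusion.* Fix $p^*$, $v_R$ and the other states. By (∗), all choices of $v_{R+1}$ that produce no hit lead to the same output. This output is correct for at most one exposed leaf, while $v_{R+1}$ is uniform among at least $100^4$ leaves. The success probability is therefore at most

$$
0.06+\frac1{99}+100^{-4}<\frac1{10}. \qquad ∎
$$

## Appendix C: Proof of Proposition 2

We treat every equation as an extended call. An adversary maintains an instance consistent with all answers so far. In this instance $\rho_j=0$, and each $y_n$ is piecewise linear and strictly increasing from $-1$ to $1$ on $[-1,1]$. The adversary also maintains a level $\theta\in(-1,1)$ with two properties:

1. $\theta$ differs from every level evaluated or returned so far.
2. The set $Q$ of maximizers of $C_j(\theta)$ contains neither $0$ nor two consecutive indices.

Take a closed interval $U\subset(-1,1)$ that has $\theta$ in its interior and contains no level evaluated or returned so far. Changes to the $y_n$ inside $U$ that preserve continuity and strict monotonicity preserve all earlier answers. We use two such changes.

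- A *vertical move* adds small multiples of a tent function supported in $U$ to $C_1,\dots,C_N$. It replaces $c=(C_0(\theta),\dots,C_N(\theta))$ by any sufficiently close vector with $c_0=0$.
- A *horizontal move* composes all the $y_n$ with one increasing piecewise linear bijection of $U$. It carries $\theta$ to any other interior point of $U$.

Initially $y_n(t)=t$ on $[-1,1]$ and $\theta=0$. A vertical move makes $Q$ the set of odd indices, so $|Q|\ge N/2$.

Suppose the calls of a round have been announced. Let $V_Q$ be the space of vectors $c$ with $c_0=0$ that are constant on $Q$. By property 2, each $c_n-c_{n-1}$ is a nonzero linear form on $V_Q$. A vertical move within $V_Q$ therefore ensures that no $y_n(\theta)$ equals a bound $l_n'$ or $u_n'$ of any announced call.

For each extended call, let $S=\{n:l_n'<y_n(\theta)<u_n'\}$. This set is unchanged by further small vertical moves. If $S=\emptyset$, the function $\Phi$ in (3) is constant near $\theta$, so the call does not return $\theta$. Otherwise,

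$$
\Phi(\theta)=\text{constant}+\sum_{n\in S}(c_n-c_{n-1}). \tag{5}
$$

The coefficients of $c_0,\dots,c_N$ in (5) sum to zero and are not all zero. Join two indices with nonzero coefficients by an edge.

The resulting graph has at most $\beta N$ edges. By Turán's theorem, $Q$ contains an independent set $Q'$ with

$$
|Q'|\ge\frac{|Q|^2}{|Q|+2\beta N}\ge\frac{|Q|^2}{3\beta N}.
$$

No expression (5) is constant on $V_{Q'}$. If one were, its coefficients would vanish outside $Q'\cup\{0\}$ and sum to zero on $Q'$. The coefficient of $c_0$ would then vanish too, so its edge would lie inside $Q'$.

A generic vertical move within $V_{Q'}$ that lowers the coordinates in $Q\setminus Q'$ relative to those in $Q'$ now makes $Q'$ the set of maximizers. It also gives $\Phi(\theta)\ne\gamma$ for every call with $S\neq\emptyset$. Thus no extended call returns $\theta$. A horizontal move then separates $\theta$ from the levels evaluated in this round. It carries the returned levels along, so they stay different from $\theta$. The adversary answers according to the new instance, and both properties hold with $Q'$.

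The ratio $3\beta N/|Q|$ is initially at most $6\beta$, and each round at most squares it. If $(6\beta)^{2^r}\le N$, then $|Q|\ge3$ after $r$ rounds. Choose $m\in Q$ other than its smallest and largest elements.

Raising $c_m$ slightly makes $m$ the leader at $\theta$, so constraint $m$ is tight by Lemma 1. Lowering $c_m$ slightly leaves the leader below $m$ at $\theta$ and above $m$ at all higher levels. Then $t_m=\theta$, and constraint $m$ is slack by (1). These two instances are consistent with all answers and have different solutions. A correct algorithm therefore has $(6\beta)^{2^r}>N$. ∎

## Appendix D: Proof of Proposition 3

By Lemma 1, it suffices to find the leader function and then evaluate each $y_n(t_n)$.

### 1) Ordered families and shortlists

An *ordered family* is a finite sequence of items with thresholds $w(i,j)\in[-\infty,+\infty]$ for $i<j$. At a real level $t$, item $j$ *beats* $i$ if $t>w(i,j)$, and otherwise $i$ beats $j$. We require this relation to be a total order at every level. Its top item is the leader, which is nondecreasing in $t$. A *comparison* computes one threshold.

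By (2), the indices $0,\dots,N$ form an ordered family whose comparisons are the standard equations. Disjoint *blocks* of consecutive items again form an ordered family, in which one block beats another if its leader does. For a block $G$ preceding a block $G'$, the threshold is

$$
w(G,G')=\max_{i\in G}\min_{j\in G'}w(i,j).
$$

A *shortlist* for a block or family assigns to each item an interval that contains every level at which the item leads that block or family. Its *width* is the largest number of these intervals with a common point. A known leader function is a shortlist of width one.

**Lemma 5.** *Let $G,G'$ be disjoint blocks of at most $a$ items each, with shortlists of widths $W,W'$. Then $w(G,G')$ can be found in two rounds with $O(\sqrt a\,WW')$ comparisons of items.*

*Proof.* The endpoints of the intervals cut $\mathbb R$ into at most $8a+1$ cells, each a point or an open interval. On a cell, the two leaders belong to fixed lists of at most $W$ and $W'$ items. Comparing all pairs across these lists determines where in the cell $G'$ beats $G$.

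Examine every $\lceil\sqrt{8a+1}\rceil$-th cell in the first round. The levels at which $G'$ wins form the set $(w(G,G'),\infty)$, so at most one run of unexamined cells remains undecided. Examine that run in the second round. ∎

**Lemma 6.** *For real $\beta\ge1$, the leader function of an ordered family of $m$ items can be found with $O(\beta m)$ comparisons in $O(\log(2+\log m/\log2\beta))$ rounds.*

*Proof.* Maintain a partition into blocks of size $a$ with known leader functions, the last block possibly being shorter. Start with $a=1$. While $a<m$, form groups of $g=\lceil2\beta a^{1/4}\rceil$ consecutive blocks. Compare all pairs of blocks within each group by Lemma 5. This gives the leader function of each group, and the groups become the new blocks.

A step takes two rounds and $O((m/a)\,g\sqrt a)=O(\beta ma^{-1/4})$ comparisons. It replaces $a$ by $ga\ge2\beta a^{5/4}$. The costs are therefore bounded by a geometric series, and $a\ge(2\beta)^{(5/4)^{k-1}}$ after $k$ steps. ∎

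Lemma 6 proves part (a).

### 2) A narrow shortlist in constantly many rounds

**Lemma 7.** *For an ordered family of $m$ items, a randomized procedure with $O(1)$ rounds and $O(m)$ comparisons produces a shortlist of expected width $O(m^{1/8})$.*

*Proof.* Draw a sample of $\lceil m^{19/20}\rceil$ items uniformly with replacement. Find its leader function by Lemma 6 with $\beta=m^{1/20}$. This takes $O(1)$ rounds and $O(m)$ comparisons.

Let $M_0$ list, in order, the items that lead the sample at some level. Put $s=\lceil m^{1/20}\rceil+1$, and let $M_{i+1}$ consist of every $s$-th element of $M_i$. Then $M_{20}$ is empty. In one more round, compare every item $p$ with the nearest element of each $M_i$ strictly on either side of $p$, where such an element exists. Assign to $p$ the interval of levels at which it beats all these items. This takes at most $40m$ comparisons and gives a shortlist.

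Let $\kappa$ be the maximum, over all levels, of the number of items that beat the sample leader. Fix a level $t$ with sample leader $q^*$. We count the items $p<q^*$ whose interval contains $t$.

If no element of $M_0$ lies strictly between $p$ and $q^*$, then $p$ beats $q^*$ at $t$. There are at most $\kappa$ such items.

Otherwise, take the largest $i$ for which $M_i$ has an element strictly between $p$ and $q^*$, and let $q$ be the one nearest to $p$. Then $p$ beats $q$ at $t$, and hence at all lower levels. Since $q<q^*$, these include every level at which $q$ leads the sample. So each $q$ accounts for at most $\kappa$ items $p$. By the maximality of $i$, the item $q$ is among the $s$ elements of $M_i$ nearest to $q^*$ on its left. This leaves at most $20s$ possibilities for $q$.

The items $p>q^*$ are counted symmetrically, so the width is at most $1+2\kappa(1+20s)$.

At most $m^2$ total orders occur as $t$ varies. For each of them, the probability that more than $x$ items beat the sample leader is at most $\exp(-xm^{-1/20})$. Taking $x=3m^{1/20}\ln m$ and using $\kappa\le m$ gives $\mathbb E\kappa\le x+1$. The expected width is thus $O(m^{1/10}\log 2m)=O(m^{1/8})$. ∎

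### 3) Scheduling the scales

Let $L=\lceil\log_2(N+1)\rceil$. For $0\le\ell\le L$, the blocks of *scale* $\ell$ are the nonempty sets $\{0,\dots,N\}\cap[i2^\ell,(i+1)2^\ell)$. There are $O(N2^{-\ell})$ of them. The shortlists at scale $\ell$ will be built from those at a much smaller parent scale $\pi(\ell)$.

**Lemma 8.** *The scales can be arranged in a tree with root $0$ and height at most $\alpha(\beta,N)+2$, such that $\pi(\ell)\le\ell/16$, scale $0$ has $O(\beta)$ children, and each scale $\ell\ge1$ has $O(\ell)$ children.*

*Proof.* We first claim that if $1\le x<y\le A_k(x)$, then the integers in $[x,y)$ can be arranged in a tree with root $x$ and height at most $k$, in which each node $e$ has at most $e+1$ children, all larger than $e$.

For $k=0$ the tree is a single node. For $k\ge1$, put $x_0=x+1$ and $x_{i+1}=A_{k-1}(x_i)$. Then $x_{x+1}\ge A_k(x)\ge y$. Attach to $x$ the trees, given by induction, for the nonempty ranges $[x_i,\min\{x_{i+1},y\})$ with $0\le i\le x$. This proves the claim.

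Apply it with $x=\beta$, $k=\alpha(\beta,N)$ and $y=A_k(\beta)>N$. Define the parents of the scales $1,\dots,L$ as follows.

- For $1\le e\le\beta$, set $\pi(16^e)=0$.
- For $e>\beta$, set $\pi(16^e)=16^{e'}$, where $e'$ is the parent of $e$ in the tree of the claim.
- For any other scale $\ell$, set $\pi(\ell)=0$ if $\ell<256$. Otherwise let $\pi(\ell)$ be the largest power of $16$ that is at most $\ell/16$.

Scale $0$ has at most $\beta+256$ children. For $e\ge1$, scale $16^e$ has at most $e+1+256\cdot16^e$ children. All other scales are leaves, and the height is at most $k+2$. ∎

### 4) The randomized algorithm

> **Algorithm 1.**
>
> 1. Give the single index in each block of scale $0$ the interval $\mathbb R$.
> 2. Process the tree of Lemma 8 by increasing depth. Simultaneously for all scales $\ell\ge1$ at the current depth and all blocks $B$ of scale $\ell$:
>    - Apply Lemma 7, with fresh randomness, to the family of scale-$\pi(\ell)$ blocks inside $B$. Carry out its comparisons by Lemma 5.
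>    - Give each index of $B$ the interval assigned to the scale-$\pi(\ell)$ block that contains it. This is the shortlist of $B$.
> 3. Simultaneously for all blocks with two nonempty halves, compare the halves by Lemma 5.
> 4. Recover $k(t)$ for all $t$ by descending from scale $L$, always choosing the half that wins at $t$. Evaluate $x_n^\star=y_n(t_n)$ for all $n$.

Every shortlist is valid whatever the random draws are, so all comparisons are exact and the output is always correct. Each depth takes $O(1)$ rounds, which gives $O(\alpha(\beta,N))$ rounds in all.

It remains to count the calls. The shortlist of a block of scale $\ell\ge1$ has expected width at most

$$
2^{\pi(\ell)}\cdot O(2^{\ell/8})=O(2^{3\ell/16}),
$$

and at scale $0$ the width is one.

Because comparisons are exact, the shortlist of a block and the comparisons requested while building it depend only on the instance and on that block's own random draws. So the widths of two blocks of scale $\ell$ are independent of each other and of the event that a larger block requests their comparison. By Lemma 5, a requested comparison at scale $\ell$ costs in expectation

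$$
O\big(2^{\ell/2}\cdot2^{3\ell/16}\cdot2^{3\ell/16}\big)=O(2^{7\ell/8})
$$

standard equations.

Each child of scale $\ell$ requests $O(N2^{-\ell})$ comparisons at scale $\ell$, and so does Step 3. Each of them therefore costs $O(N2^{-\ell/8})$ equations in expectation. By Lemma 8, the expected total is

$$
O(\beta N)+\sum_{\ell\ge1}O\big(\ell\,N2^{-\ell/8}\big)=O(\beta N).
$$

This proves part (b). ∎
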